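# Conditionally Tight Running Times for Shortest Paths with Linear Crossing Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the shortest path problem with crossing costs can be solved when each region charges a fixed rate for the distance between the points of entry and exit. Input numbers are polynomially bounded. As in the known algorithms, routes may revisit nodes, but our running time lower bounds hold even on acyclic networks.

For disjoint regions and Euclidean distances, we solve planar networks with $n$ nodes in expected time $\tilde O(n^{3/2})$, and we prove that the exponent $3/2$ is optimal under the APSP hypothesis. For general networks with $m$ arcs, the $k$-Cycle hypothesis excludes time $O(m^{2-\delta})$.

If every arc lies in at most a constant number $N$ of regions and its tolls are at most a constant multiple of its weight, we compute a $(1+\varepsilon)$-approximation in time $\tilde O(m\varepsilon^{-eN})$. Here $e=2$ in general, $e=1$ for one-dimensional borders, and $e=1/2$ for networks with bounded detours. All three exponents are optimal under the $k$-Cycle hypothesis when $\varepsilon^{-eN}\le m$, and unconditionally for $(\min,+)$-circuits when $\varepsilon^{-eN}\le\sqrt m$.

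## 1 Introduction

In this work, we prove matching upper and conditional lower bounds for a central variant of the *shortest path problem with crossing costs* (SPPCC), which was introduced by Blanco, Borndörfer, Hoàng, Kaier, Schlechte, and Schlobach [5]. A route through a digraph pays the weights of its arcs. Whenever it traverses one of several given arc sets, called regions, it also pays a toll proportional to the distance between the nodes at which it enters and leaves. This variant is denoted **SPPCC/L/G**. It models the overflight fees of Europe, the USA, and Canada, with arc weights representing fuel.

For pairwise disjoint regions, the Two-Layer-Dijkstra Algorithm of [5] takes time $O(n^2m+n^3\log n)$. Sharing one search among all exits that belong to the same entry reduces this to $\tilde O(nm)$. The same paper gives a polynomial algorithm for two regions per arc, and notes that it extends to $N$ regions per arc at a cost exponential in $N$. A later paper [6] projects the tolls onto arcs in order to obtain an ordinary shortest path problem, and evaluates this method through a posteriori error bounds. We know of no earlier superlinear lower bound for these polynomial cases, and of no near-linear approximation scheme.

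We make the following contributions, all for polynomially bounded input numbers:

- For exact optimization with pairwise disjoint regions:
  1. The *Hub-Dijkstra Algorithm*, which solves planar networks with Euclidean distances in expected time $\tilde O(n^{3/2})$.
  2. A proof that time $O(n^{3/2-\delta})$ would refute the APSP hypothesis. This holds even for one tolled region, a straight-line drawing without crossings, and weights within a factor two of the arc lengths.
  3. A proof that time $O(m^{2-\delta})$ on general networks would refute the $k$-Cycle hypothesis.
- For approximation with a constant number $N$ of regions per arc and a bounded ratio of tolls to weights:
  1. The *Portal-Dijkstra Algorithm*, which takes time $\tilde O(m\varepsilon^{-eN})$ in the plane and on the sphere, with $e\in\{2,1,1/2\}$ as in Table 1.
  2. A proof that each of these exponents is optimal under the $k$-Cycle hypothesis, in the range $\varepsilon^{-eN}\le m$.
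  3. An unconditional lower bound of $\Omega(m\varepsilon^{-eN})$ for $(\min,+)$-circuits, in the range $\varepsilon^{-eN}\le\sqrt m$. It covers weight-independent projections of the tolls onto an enlarged acyclic network.

The planar lower bound has to overcome an obstacle. Distances between two sides of a planar graph form a Monge matrix, and $(\min,+)$-products with such a matrix are easy. We use the grid with shortcuts of Abboud and Dahlgaard [1], which goes back to Gavoille et al. [10]. It encodes an arbitrary matrix only up to a large term proportional to the product of the row and column indices. The new step is to place entries and exits so that a single toll both cancels this term and tests a third index for equality.

Several other ingredients come from earlier work. Hubs on recursive separators are the standard planar distance labels [10]. Cabello and Jejčič [7] drive Dijkstra's algorithm with a weighted closest pair structure. Auxiliary points at spacing $\sqrt\varepsilon$ are used for weighted surfaces [2] and Steiner spanners [13]. Cycle detection is a known source of hardness for distances between prescribed pairs [8]. Our circuit bound adapts the parse tree method of Jerrum and Snir [11].

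Section 2 fixes the model and the hypotheses. Section 3 contains the two algorithms, and Section 4 the lower bounds.

## 2 Combinatorial Model

Let $D=(V,A)$ be a digraph with $n$ nodes and $m$ arcs, without parallel arcs or isolated nodes. We are given distinct nodes $s,t$ and arc *weights* $\varphi_a>0$. Every node has a position in the plane or on the unit sphere, and $d$ is the Euclidean or the great-circle distance, respectively. Positions may coincide. For $a=(u,v)$ we write $d_a=d(u,v)$. For a walk $q$, let $\varphi(q)$ and $\operatorname{len}(q)$ be the sums of $\varphi_a$ and $d_a$ along $q$.

A family $\mathcal R\subseteq 2^A$ of *regions* covers $A$, and each region $R$ has a *rate* $\alpha_R\ge0$. A *route* is an $(s,t)$-walk. A *crossing* of $R$ is a maximal nonempty subwalk of a route with all its arcs in $R$. Every crossing starts at an *entry node* of $R$, that is, at a node that has an outgoing arc in $R$ and either equals $s$ or has an incoming arc outside $R$.

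**Definition 1** *The problem* **SPPCC/L/G** *asks for a route $p$ minimizing*
$$c(p)=\varphi(p)+\sum_{R\in\mathcal R}\ \sum_{\substack{\text{crossings of }R\text{ in }p\\ \text{from }u\text{ to }v}}\alpha_R\,d(u,v).$$
*The minimum is denoted by* OPT.

**Example 1** *A crossing from $(0,a)$ to $(L,b)$ at rate one pays about $L+(a-b)^2/(2L)$ when $|a-b|\ll L$. The toll thus compares two numbers that are chosen far apart on the route, and it reacts to their difference only in second order. The first property drives our lower bounds. The second explains the exponent $1/2$.*

The Two-Layer-Dijkstra Algorithm also optimizes over walks, since the paths it concatenates may intersect. In acyclic networks all routes are simple. Proposition 1 shows that demanding simple routes in general makes the problem NP-hard.

An instance has *ply* $N$ if no arc lies in more than $N$ regions. It has *toll ratio* $\kappa$ if $\alpha_Rd_a\le\kappa\varphi_a$ whenever $a\in R$. Table 1 defines three classes of instances, where $\lambda$ and $\sigma$ are constants.

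Table 1: Instance classes and their exponents

| Class | Condition | $e$ |
|---|---|---|
| General | None | $2$ |
| Thin | For all $0<\rho\le r$, the entry nodes of any one region in a ball of radius $r$ can be covered by $\lambda r/\rho$ balls of radius $\rho$ | $1$ |
| Forward | Every walk $q$ from $u$ to $v$ has $\operatorname{len}(q)\le\sigma\, d(u,v)$ | $1/2$ |

An instance in the plane is thin if the entry nodes of each region, apart from $s$, lie on the boundary of a convex set. It is forward if all arcs stay within a fixed acute angle of a common direction.

Weights, rates, and coordinates are rationals whose numerators and denominators are $m^{O(1)}$. The notation $\tilde O$ hides powers of $\log m$. As is customary in computational geometry, real arithmetic and elementary geometric operations take unit time. Our algorithms return a route through predecessor pointers, from which it can be written out in time linear in its number of arcs.

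We use two standard hypotheses, both for randomized algorithms. Our reductions only manipulate numbers of $O(\log m)$ bits.

**APSP hypothesis.** For every $\delta>0$ there is a $C$ such that all-pairs shortest paths on $h$ nodes, with integer weights of absolute value at most $h^C$, cannot be computed in time $O(h^{3-\delta})$. By [16], the same statement then holds for detecting a negative triangle, and hence for computing the minimum weight of a triangle.

**$k$-Cycle hypothesis** [4, 14]. For every $\delta>0$ there is a $k$ such that a directed cycle of length $k$ in a digraph with $M$ arcs cannot be detected in time $O(M^{2-\delta})$.

## 3 Algorithms

This section gives the upper bounds that Section 4 will match.

### 3.1 Hub-Dijkstra Algorithm for SPPCC/L/G on planar networks with disjoint regions

Suppose that the regions are pairwise disjoint. Like [5], we search a coarse graph whose arcs represent crossings. This graph can have $\Theta(n^2)$ arcs even when $D$ is planar. The idea is to group its arcs by a separator node on the corresponding crossing. Within a group, the best arc is a weighted closest pair of points.

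Formally, let $\operatorname{dist}_R$ be the $\varphi$-distance in the subgraph formed by $R$, and let $n_R$ be the number of nodes of this subgraph. Then $\sum_R n_R\le2m$. The coarse graph $\bar D$ has node set $V$. For every $R$ and all $u\ne v$ with $\operatorname{dist}_R(u,v)<\infty$, it has an arc $(u,v)$ of length $\operatorname{dist}_R(u,v)+\alpha_Rd(u,v)$.

**Lemma 1** *The distance from $s$ to $t$ in $\bar D$ equals* OPT.

**Proof 1** Replacing each crossing of a route $p$ by its coarse arc, and omitting crossings that end where they start, gives a coarse walk of length at most $c(p)$. Conversely, expand the arcs of a coarse path into shortest paths in their regions. Consecutive paths in the same region merge into one crossing, which by the triangle inequality does not increase the toll. ∎

Building $\bar D$ with one search per region and node takes time $\tilde O(nm)$. For planar $D$ and Euclidean $d$, we avoid building it by means of two known results:

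- In a planar graph with $x$ nodes, one can find in linear time a *separator* of $O(\sqrt x)$ nodes whose removal leaves two mutually nonadjacent parts of at most $2x/3$ nodes each [15].
- For red and blue points in the plane with real weights $w$, a red-blue pair minimizing $w_u+w_v+d(u,v)$ can be maintained under insertions and deletions in polylogarithmic amortized expected time [12].

We split the node set of each region recursively by separators. The sets that occur are called *pieces*, and a piece of constant size is its own separator. A *hub* is a triple $(R,X,z)$, where $X$ is a piece of $R$ and $z$ lies in the separator of $X$. We write $\operatorname{dist}_X$ for the $\varphi$-distance using only the arcs of $R$ with both ends in $X$.

---
**Algorithm 1** Hub-Dijkstra Algorithm

1. For every hub $(R,X,z)$, compute $\operatorname{dist}_X(\cdot,z)$ and $\operatorname{dist}_X(z,\cdot)$.
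2. Settle $s$ with label $\ell(s)=0$.
3. For every hub, store each settled $u\in X$ as a red point of weight $\ell(u)+\operatorname{dist}_X(u,z)$, and each unsettled $v\in X$ as a blue point of weight $\operatorname{dist}_X(z,v)$. Omit points of infinite weight. Maintain a pair of minimum *value* $w_u+w_v+\alpha_Rd(u,v)$, and keep these pairs in a global heap.
4. While $t$ is unsettled and the heap is nonempty, take its best pair $(u,v)$. Settle $v$ with the value of this pair as its label, record $u$ and the hub, and update all hubs whose piece contains $v$.

---

**Theorem 1** *For planar $D$, Euclidean distances, and pairwise disjoint regions, Algorithm 1 solves* **SPPCC/L/G** *in expected time $\tilde O(n^{3/2})$.*

**Proof 2** Consider a shortest $(u,v)$-path in $R$ and the deepest piece $X$ containing it. The path meets the separator of $X$, because otherwise it would lie in one of the two parts. Hence $\operatorname{dist}_R(u,v)$ is the minimum of $\operatorname{dist}_X(u,z)+\operatorname{dist}_X(z,v)$ over the hubs of $R$ with $u,v\in X$. Step 4 therefore performs Dijkstra's algorithm on $\bar D$, and Lemma 1 gives correctness.

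A piece of size $x$ contributes $O(x^{3/2})$ incidences between hubs and nodes. The sizes of its parts satisfy $x_1^{3/2}+x_2^{3/2}\le\sqrt{2/3}\,x^{3/2}$, so region $R$ contributes $O(n_R^{3/2})$ incidences. As $m=O(n)$, the total is $O(n^{3/2})$.

Every piece induces a planar graph, so Step 1 takes logarithmic time per incidence. In Steps 3 and 4, each incidence causes $O(1)$ updates. If $\alpha_R>0$, we divide the weights by $\alpha_R$ and use [12]. If $\alpha_R=0$, two heaps suffice. ∎

### 3.2 Portal-Dijkstra Algorithm for SPPCC/L/G with bounded ply and toll ratio

We now allow any digraph, in the plane or on the sphere, with constant ply $N$ and constant toll ratio $\kappa\ge1$. The idea is to split each toll into two payments. On entering $R$ at $u$, the route chooses a point $x$, called a portal, and pays $\alpha_Rd(u,x)$. On leaving at $v$, it pays $\alpha_Rd(x,v)$. The route need not visit $x$. It only remembers $x$ in place of $u$, and few portals suffice.

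Formally, let $0<\varepsilon\le1$ and $\eta=\varepsilon/(\kappa N)$. A *portal system* assigns a set of points $P(R,a)$ to every region $R$ and arc $a\in R$. For every crossing $q$ of $R$, say from $u$ to $v$, there must be a point $x\in\bigcap_{a\in q}P(R,a)$ with
$$d(u,x)+d(x,v)\le d(u,v)+\eta\operatorname{len}(q).\tag{1}$$

**Lemma 2** *For each class in Table 1, a portal system with sets of size $O(\eta^{-e}\log m)$ can be computed in time $\tilde O(m\eta^{-e})$.*

**Proof 3** We always put the position of the tail of $a$ into $P(R,a)$. This handles crossings with $\operatorname{len}(q)=0$. A *scale* is a power of two between half the smallest positive node distance and twice the largest. There are $O(\log m)$ scales. We regard the plane and the sphere as subsets of $\mathbb R^3$. Two of their points in the same cell of a cubic grid of side $b$ have distance at most $\frac\pi2\sqrt3\,b<3b$.

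*General and thin instances.* For each region $R$ and scale $r$, take a grid of side $\eta r/20$. Select one entry node of $R$ from each cell that contains one. Add to $P(R,a)$ all selected nodes within distance $2r$ of the tail of $a$.

A ball of radius $O(r)$ can be covered by $O(\eta^{-2})$ balls of radius $\eta r$. In a thin instance, $O(\eta^{-1})$ such balls cover its entry nodes of $R$. Each small ball meets $O(1)$ cells, which proves the size bound.

Given a crossing $q$ from $u$ to $v$, choose $r$ so that the largest distance from $u$ to a node of $q$ lies in $(r/2,r]$. Let $x$ be the selected node in the cell of $u$. Then $d(u,x)\le3\eta r/20$, so $x\in P(R,a)$ for all $a\in q$. The left side of (1) exceeds $d(u,v)$ by at most $2d(u,x)\le\eta r/2\le\eta\operatorname{len}(q)$.

*Forward instances.* For each scale $r$, select one node from each nonempty cell of a grid of side $r/24$. Draw a circle of radius $r/2$ around each selected node. Mark $O(\eta^{-1/2})$ points on it, so that every point of the circle is within distance $\sqrt\eta\,r/2$ of a mark. Add to $P(R,a)$ the marks of all circles whose centers are within distance $(2\sigma+1)r$ of the tail of $a$. There are $O(\sigma^2)$ such circles per scale.

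Given a crossing $q$ from $u$ to $v$ with $\operatorname{len}(q)>0$, choose $r$ with $r\le d(u,v)<2r$. Take the circle around the selected node in the cell of $u$. Its center is within distance $r/8$ of $u$, and $\operatorname{len}(q)<2\sigma r$, so its marks lie in $P(R,a)$ for all $a\in q$.

A shortest curve from $u$ to $v$ meets this circle in a point $y$. Both $b_1=d(u,y)$ and $b_2=d(y,v)$ are at least $3r/8$. Let $x$ be a mark at distance $\tau\le\sqrt\eta\,r/2$ from $y$, and let $\beta$ be the angle at $y$ between the directions to $u$ and $x$. Then
$$d(u,x)\le\sqrt{b_1^2+\tau^2-2b_1\tau\cos\beta}\le b_1-\tau\cos\beta+\frac{\tau^2}{2b_1}.$$
In the plane, the first inequality is the law of cosines. On the sphere, it holds because the exponential map at $y$ is 1-Lipschitz. Likewise, $d(x,v)\le b_2+\tau\cos\beta+\tau^2/(2b_2)$. The linear terms cancel, and the excess over $d(u,v)$ is at most $8\tau^2/(3r)\le\eta r\le\eta\operatorname{len}(q)$.

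In both constructions, we sort the selected nodes into buckets of side $r$. For each scale, an arc inspects $O(1)$ buckets. Their contents lie in a ball of radius $O(r)$ and therefore obey the same counting bounds. This gives the running time. ∎

An *assignment* for an arc $a$ chooses a portal in $P(R,a)$ for some of the regions $R\ni a$. It is *full* if it does so for all of them. The *portal network* has a node $(v,\pi)$ whenever $\pi$ is an assignment for some arc incident to $v$. It has two kinds of arcs:

- For $a=(u,v)$ and each full assignment $\pi$ for $a$, a *flight arc* of length $\varphi_a$ leads from $(u,\pi)$ to $(v,\pi)$.
- If $\pi'$ extends $\pi$ by a portal $x$ for one region $R$, the nodes $(v,\pi)$ and $(v,\pi')$ are joined in both directions by arcs of length $\alpha_Rd(v,x)$.

The *Portal-Dijkstra Algorithm* computes a shortest path from $(s,\emptyset)$ to $(t,\emptyset)$ and returns the route formed by its flight arcs.

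**Theorem 2** *For constant ply $N$, constant toll ratio, and each class in Table 1, the Portal-Dijkstra Algorithm finds a route of cost at most $(1+\varepsilon)\mathrm{OPT}$ in time $\tilde O(m\varepsilon^{-eN})$.*

**Proof 4** By Lemma 2, the portal network has size $O(m\varepsilon^{-eN}\log^Nm)$.

Take any path from $(s,\emptyset)$ to $(t,\emptyset)$, and let $p$ be its route. Fix a region $R$ and consider the periods between acquiring and dropping a portal for $R$. A period from $u$ to $v$ pays at least $\alpha_Rd(u,v)$. The flight arcs in these periods are exactly the arcs of $p$ in $R$, so every crossing of $R$ is a concatenation of periods. By the triangle inequality, the path has length at least $c(p)$.

Conversely, choose a portal satisfying (1) for every crossing of an optimal route $p^*$. At each node, first drop the portals of the crossings that end, and then acquire those of the crossings that begin. Every intermediate assignment is a restriction of the full assignment of the previous or the next arc. We obtain a walk in the portal network whose length exceeds OPT by at most
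$$\eta\sum_{a\in p^*}\sum_{R\ni a}\alpha_Rd_a\le\eta N\kappa\,\varphi(p^*)\le\varepsilon\,\mathrm{OPT}.\qquad∎$$

For given $\kappa$, the weights $\varphi$ enter the portal network only as the lengths of the flight arcs. If $D$ is acyclic, the portal network can be made acyclic too. Split each of its nodes into an arrival copy and a departure copy, joined by an arc of length zero. Portals are then dropped among arrival copies and acquired among departure copies.

## 4 Complexity Analysis

We now show that the exponents of Section 3 cannot be lowered under the stated hypotheses. All constructions are in the plane, and Remark 1 transfers the conditional bounds to the sphere. We begin with planar networks.

**Theorem 3** *Under the APSP hypothesis,* **SPPCC/L/G** *on planar networks cannot be solved in time $O(n^{3/2-\delta})$ for any $\delta>0$. This holds even if*

- *there are just two disjoint regions, with rates $0$ and $1$,*
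- *the positions give a straight-line drawing without crossings, in which every arc points east, north, or northeast, and*
- *$d_a\le\varphi_a\le2d_a$ for every arc $a$.*

**Proof 5** Let $w_1,w_2,w_3$ be $h\times h$ matrices with entries in $\{0,\dots,W\}$, where $1\le W=h^{O(1)}$. We construct an instance of size $O(h^2)$ whose optimum determines
$$T=\min_{g,i,j}\ \bigl(w_1(g,i)+w_2(i,j)+w_3(j,g)\bigr).$$
The minimum-weight triangle problem has this form after shifting the weights and giving missing edges a large weight. A running time of $O(n^{3/2-\delta})$ with $\delta\le1/2$ would thus solve it in time $O(h^{3-2\delta})$.

Let $\Lambda$ be $5h^5W$ times a sufficiently large integer constant, and put
$$\theta=\frac1{10h^2},\qquad \mu=\frac{\theta}{(h+3)W},\qquad Z=\Bigl(\frac{12\Lambda h}5\Bigr)^2,\qquad E=4Z+16\Lambda h^2.$$

*The network.* For $g,i,j\in\{1,\dots,h\}$, define the points
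$$u_{g,i}=\bigl(-3Z-3\Lambda(2hg+i),\ 2i\bigr),\qquad v_{g,j}=\bigl(2j,\ 4Z+4\Lambda(2hg+j)\bigr).$$
The region of rate one consists of the following arcs:

- *Row $i$* is the eastbound path through the $h$ points $u_{g,i}$ and then through $(1,2i),(2,2i),\dots,(2h,2i)$.
- *Column $j$* is the northbound path through $(2j,2),(2j,3),\dots,(2j,2h+1)$ and then through the $h$ points $v_{g,j}$.
- *Diagonal $(i,j)$* is the arc from $(2j-1,2i)$ to $(2j,2i+1)$.

The region of rate zero consists of the following arcs:

- *Feeder $i$* runs east from $(-E,2i-1)$ through the points $u_{g,i}-(0,1)$. From each of these points, a *ramp* leads to $u_{g,i}$.
- *Collector $j$* runs north through the points $v_{g,j}+(1,0)$ to $(2j+1,E)$. Each point $v_{g,j}+(1,0)$ is reached by a ramp from $v_{g,j}$.
- A northbound path from $s=(-E,1)$ joins the starts of the feeders. An eastbound path to $t=(2h+1,E)$ joins the ends of the collectors.

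Rows and columns share the nodes $(2j,2i)$. Feeders alternate with rows west of the central grid, and collectors alternate with columns north of it. Hence no two arcs cross. Every route crosses the tolled region exactly once.

*The weights.* Let $\psi(X,Y)=(3X+4Y)/5$. An arc with displacement $(X,Y)$ has *base weight* $X+Y$ if it is tolled, and $X+Y+\psi(X,Y)$ otherwise. To the base weights we add

- $\theta(h^2-i^2)+\mu w_1(g,i)$ on the ramp into $u_{g,i}$,
- $\theta(h^2-j^2)+\mu w_3(j,g)$ on the ramp out of $v_{g,j}$,
- $2\theta i$ on the arc of row $i$ into $(2j-1,2i)$, for every $j$.

On diagonal $(i,j)$ we subtract a *rebate* of $\mu(W-w_2(i,j))$. Each modification is at most $1/5$, and each arc has length at least one. Axis-parallel arcs have base weight between $d_a$ and $\frac95d_a$. Diagonals have length $\sqrt2$ and base weight $2$. Thus $d_a\le\varphi_a\le2d_a$.

*The toll.* Consider a route $p$ that enters at $u=u_{g,i}$ and leaves at $v=v_{g',j}$. Put $a=2hg+i$ and $b=2hg'+j$, so that $a,b\le3h^2$. Since $\psi$ is linear, the base weights of $p$ sum to a constant minus $\psi(v-u)$. We have
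$$v-u=(X,Y)=(3Z+3\Lambda a+2j,\ \ 4Z+4\Lambda b-2i).$$
The identity $25(X^2+Y^2)=(3X+4Y)^2+(4X-3Y)^2$ gives
$$d(u,v)-\psi(v-u)=\frac{(4X-3Y)^2}{25\,\bigl(d(u,v)+\psi(v-u)\bigr)}=\frac{\bigl(12\Lambda(a-b)+O(h)\bigr)^2}{250Z\,\bigl(1+O(1/\Lambda)\bigr)}.$$
Since $144\Lambda^2/(250Z)=\theta$, this equals $\theta(a-b)^2+O(\theta h^4/\Lambda)$. By the choice of $\Lambda$, the error is at most $\mu/4$ in absolute value.

*The optimum.* For each $l=1,\dots,j$, the route visits exactly one grid node $(2l-1,2i_l)$, and $i=i_1\le\dots\le i_j$. Its additions on row arcs total $2\theta ij+2\theta\sum_l(i_l-i)$. The term $2\theta ij$ combines with the ramp terms $-\theta i^2-\theta j^2$ to give $-\theta(i-j)^2$. Hence there is an easily computed constant $c_0$ such that, up to an error of $\mu/4$, the cost of $p$ is
$$c_0+\theta\Bigl[(a-b)^2-(i-j)^2+2\sum_{l=1}^j(i_l-i)\Bigr]+\mu\bigl(w_1(g,i)+w_3(j,g')\bigr)-\text{rebates}.\tag{2}$$

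If $g=g'$, then $a-b=i-j$. Otherwise $|a-b|>h>|i-j|$. The bracket is therefore a nonnegative integer. It vanishes exactly when $g=g'$ and the route stays on row $i$ up to $(2j-1,2i)$.

If the bracket vanishes, the only usable diagonal is $(i,j)$. The least value of (2) for given $g,i,j$ is then
$$c_0+\mu\bigl(w_1(g,i)+w_2(i,j)+w_3(j,g)-W\bigr)\le c_0+2\mu W.$$
If the bracket is positive, then (2) is at least $c_0+\theta-\mu hW=c_0+3\mu W$, since a route uses at most $h$ diagonals. We conclude that
$$\bigl|\mathrm{OPT}-c_0-\mu(T-W)\bigr|\le\mu/4.$$
An estimate of OPT with error at most $\mu/5$ thus determines the integer $T$. All numbers in the instance are polynomially bounded. ∎

The lower bounds for approximation rest on a single construction, in which each of $N$ nested regions compares one digit of two indices.

**Lemma 3** *Fix $k$, $N$, and a class from Table 1. Let $q$ be a perfect square, and let $G$ be a digraph with layers $G_0,\dots,G_k$, each of whose arcs leads from one layer to the next. Suppose that $G_0=\{x_a:a\in I\}$ and $G_k=\{y_a:a\in I\}$, where $I\subseteq\{1,\dots,q\}^N$.*

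*In linear time, one can extend $G$ by $O(|I|)$ arcs to an acyclic instance of the class with ply $N$, toll ratio one, and all weights equal to $3$. Its routes correspond to the paths from $G_0$ to $G_k$, and they all have the same number of arcs. A route through $x_a$ and $y_b$ costs $c_0$ if $a=b$, and at least $c_0+\Delta$ otherwise. Here $c_0$ is a constant and $\Delta=\Theta(q^{-1/e})$.*

**Proof 6** For each $a\in I$, add the paths
$$s\to u_a^1\to\dots\to u_a^N\to x_a\qquad\text{and}\qquad y_a\to v_a^N\to\dots\to v_a^1\to t.$$
The result has layers $0,\dots,L$, where $L=k+2N+2$. The node $u_a^j$ lies in layer $j$, and $v_a^j$ in layer $L-j$. For $j=1,\dots,N$, the arcs between these two layers form a region $R_j$ of rate one. The arcs incident to $s$ or $t$ form a region of rate zero.

For the forward class, place layer $i$ at $(i,0)$. For the other classes, place it at $(\min\{i,L-i\},0)$. Then move both $u_a^j$ and $v_a^j$ by an offset $o(a_j)$. For the general class, $o$ is a bijection onto $\{1/\sqrt q,2/\sqrt q,\dots,1\}^2$. For the other two, $o(z)=(0,z/q)$.

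All arcs have length at most $\sqrt5<3$, so the toll ratio is one. In the thin case, the entry nodes of each region, apart from $s$, lie on a segment. In the forward case, every arc advances by one horizontally and at most one vertically, so $\sigma=\sqrt2$ works.

A route through $x_a$ and $y_b$ costs $3L+\sum_jd(u_a^j,v_b^j)$. In the general and thin cases, the $j$-th term is zero if $a_j=b_j$. Otherwise it is at least $q^{-1/2}$ and $q^{-1}$, respectively. In the forward case, it equals $L-2j$ if $a_j=b_j$, and is otherwise at least
$$\sqrt{(L-2j)^2+q^{-2}}\ge L-2j+\frac{q^{-2}}{3L}.\qquad∎$$

We call the routes with $a=b$ *matched*.

**Theorem 4** *Assume the $k$-Cycle hypothesis. Fix $N\ge1$, a class from Table 1, $0<\gamma\le1/(eN)$, and $\delta>0$. No algorithm approximates* OPT *within a factor $1+m^{-\gamma}$ in time $O(m^{1+eN\gamma-\delta})$ on the acyclic instances of this class with ply $N$ and toll ratio one.*

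**Proof 7** Suppose that such an algorithm exists. We may assume $\delta<eN\gamma$. Fix any $k$, and let $H$ be a digraph with $M$ arcs and no isolated nodes.

Following [3], color the nodes of $H$ at random with $0,\dots,k-1$, and keep only the arcs from color $i$ to color $i+1\bmod k$. Split each node $a$ of color $0$ into a source $x_a$ and a sink $y_a$. Any path from $x_a$ to $y_a$ gives a $k$-cycle of $H$. Conversely, a given $k$-cycle yields such a path with probability at least $k^{-k}$.

Choose a perfect square $q=\Theta(M^{e\gamma})$, with a constant so small that $\Delta>2c_0M^{-\gamma}$ in Lemma 3. Divide the nodes of color $0$ into $O(M^{1-eN\gamma})$ groups of at most $q^N$ nodes. For each group, delete the other sources and sinks and apply Lemma 3. Add dead-end arcs at $s$, if necessary, so that $M\le m=O(M)$.

A linear-time search detects whether any route exists. If one does, the assumed algorithm decides whether there is a matched route. All groups together take time
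$$O\bigl(M^{1-eN\gamma}\cdot M^{1+eN\gamma-\delta}\bigr)=O(M^{2-\delta}).$$
Repetitions to reduce the error probability add at most a logarithmic factor. Since $\delta$ does not depend on $k$, this contradicts the hypothesis. ∎

It follows that the bound $\tilde O(nm)$ admits no polynomial improvement, and that Theorem 2 needs its assumption on the toll ratio.

**Corollary 1** *Under the $k$-Cycle hypothesis,* **SPPCC/L/G** *on acyclic networks with two disjoint regions cannot be solved in time $O(m^{2-\delta})$ for any $\delta>0$. If the toll ratio is unrestricted, no constant-factor approximation is possible in this time.*

**Proof 8** For the first claim, take $N=1$ and $\gamma=1/e$ in Theorem 4. For the second, use the same reduction with the thin construction, and raise the rate of $R_1$ to $Kc_0q$ for any constant $K$. Matched routes pay no toll and still cost $c_0$. All other routes cost more than $Kc_0$. ∎

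**Remark 1** The time bounds of Theorems 3 and 4 and Corollary 1 also hold for great-circle distances. Shrink the instance by a large polynomial factor $S$, apply inverse stereographic projection, and multiply all rates by $S/2$. The projection is rational and has scale factor $2/(1+\|x\|^2)$ at $x$. Every toll therefore changes by a factor $1-O(m^{C}/S^2)$ for a fixed $C$, which is negligible compared with the inverse-polynomial gaps in the proofs. The digraph is unchanged, the toll ratio does not increase, and $\lambda$ and $\sigma$ remain constant.

For dynamic programming, no hypothesis is needed. Fix the network, positions, regions, and rates, and regard the weights as variables. A *$(\min,+)$-circuit* takes the variables $\varphi_a$ and arbitrary real constants as inputs, and combines them with binary minimum and addition gates. Consider an acyclic auxiliary network with $K$ arcs, where each length is a constant or a constant plus some $\varphi_a$. Its shortest path length is computed by a circuit with $O(K)$ gates. The next theorem thus shows that the acyclic portal network has optimal worst-case size, up to logarithmic factors, in the stated range.

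**Theorem 5** *Fix $N$ and a class from Table 1. For all sufficiently small $\varepsilon>0$ and all $m\ge\varepsilon^{-2eN}$, there is an acyclic network of this class with ply $N$ and $O(m)$ arcs, having toll ratio one for all $\varphi\ge3$, with the following property. Every $(\min,+)$-circuit whose output lies in $[\mathrm{OPT}(\varphi),(1+\varepsilon)\mathrm{OPT}(\varphi)]$ for all $\varphi\ge3$ has $\Omega(m\varepsilon^{-eN})$ gates.*

**Proof 9** Apply Lemma 3 with $k=3$, $I=\{1,\dots,q\}^N$, and $|G_1|=|G_2|=\lceil\sqrt m\rceil$, where $G$ has all arcs between consecutive layers. For $\varphi\equiv4$, matched routes have a constant cost $c_1$, and other routes cost at least $c_1+\Delta$. Assume $\varepsilon c_1<1$, and choose $q=\Theta(\varepsilon^{-e})$ so that $\Delta>2\varepsilon c_1$.

The network has $O(m+q^N\sqrt m)=O(m)$ arcs and at least $mq^N$ matched routes. Each route has three arcs in $G$, and any two of them determine a matched route. We assign distinct gates to the matched routes.

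Unfold the circuit into a tree. A *parse tree* is obtained by keeping, from the root downwards, one input of each minimum gate and both inputs of each addition gate. The circuit outputs the minimum, over its finitely many parse trees, of the sum of the leaves. Let $\operatorname{val}(F)$ be this sum for a parse tree $F$ at $\varphi\equiv4$. Then $\operatorname{val}(F)\ge c_1$ for all $F$. Moreover:

$(*)$ If $\operatorname{val}(F)\le(1+2\varepsilon)c_1$, the variables of $F$ include all arcs of a matched route.

Indeed, set the variables of $F$ to $4$ and all others to a very large value. Then $\mathrm{OPT}\le\operatorname{val}(F)<c_1+\Delta$, so an optimal route is matched and uses only variables of $F$.

For a matched route $p$, set the weights on $p$ to $4$ and all others to a very large value. A minimizing parse tree $F_p$ uses only arcs of $p$ and has $\operatorname{val}(F_p)\le(1+\varepsilon)c_1$. By $(*)$, it uses all of them. No arc occurs twice. Otherwise, starting from $\varphi\equiv4$ and lowering the weight of that arc to $3$ would give an output of at most $(1+\varepsilon)c_1-2<c_1-1\le\mathrm{OPT}$.

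Exactly three leaves of $F_p$ are therefore arcs of $G$. A lowest node above at least two of them is an addition gate with exactly one of them in each subtree. Assign this gate to $p$.

Suppose that distinct matched routes $p,p'$ receive the same gate. Since two arcs of $G$ determine a matched route, the arcs differ on at least one side. Say the left subtrees contain $f\ne f'$. Exchange these subtrees. We obtain two parse trees whose values sum to at most $2(1+\varepsilon)c_1$. Each value is at least $c_1$, and hence at most $(1+2\varepsilon)c_1$.

The only arcs of $G$ in the modified $F_p$ are $f'$ and the two arcs of $p$ other than $f$. By $(*)$, they lie on a matched route. This route shares two arcs of $G$ with $p$, so it equals $p$. Hence $f'=f$, a contradiction. ∎

Finally, we justify the use of walks. Unless P = NP, the polynomial bound for disjoint regions, here as in [5], does not extend to simple routes in digraphs with cycles.

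**Proposition 1** *If routes must be simple,* **SPPCC/L/G** *is NP-hard to approximate within any factor below $10/7$, even with two disjoint regions and toll ratio $4$.*

**Proof 10** It is NP-complete to decide whether a digraph $H$ has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [9]. On a line, place all nodes of $H$ at $1$, new nodes $s,x$ at $0$, and new nodes $y,t$ at $2$. Give the arcs of $H$ weight $1/|V(H)|$. Add the arcs $(s,s_1),(t_1,x),(y,s_2),(t_2,t)$ of weight $1$, and the arc $(s,t)$ of weight $2$. All these arcs form a region of rate $4$. One more arc $(x,y)$ of weight $2$ forms a region of rate zero.

A route avoiding $(x,y)$ pays toll $8$ and costs at least $10$. A simple route through $(x,y)$ exists exactly when the two disjoint paths exist. It pays no toll and costs at most $7$. ∎

## 5 Conclusions

We have determined, under standard hypotheses and up to subpolynomial factors, how far the Two-Layer-Dijkstra Algorithm can be accelerated on general and on planar networks. We have also determined the cost of accuracy for constant ply and toll ratio. Table 2 collects the bounds.

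Two questions remain open. Our $\tilde O(n^{3/2})$ algorithm is proved for Euclidean distances only, although its lower bound also holds on the sphere. Our lower bounds in terms of $\varepsilon$ use nonplanar networks, so planarity may permit a smaller exponent $e$.

Table 2: Upper and lower bounds for SPPCC/L/G with polynomially bounded numbers

| Setting | Upper bound | Lower bound |
|---|---|---|
| Exact; disjoint regions; planar; Euclidean | Theorem 1: expected $\tilde O(n^{3/2})$ | Theorem 3: no $O(n^{3/2-\delta})$ under APSP |
| Exact; disjoint regions | Lemma 1: $\tilde O(nm)$ | Corollary 1: no $O(m^{2-\delta})$ under $k$-Cycle |
| Factor $1+\varepsilon$; constant ply and toll ratio | Theorem 2: $\tilde O(m\varepsilon^{-eN})$ | Theorem 4: no $O(m^{1-\delta}\varepsilon^{-eN})$ under $k$-Cycle, for $\varepsilon=m^{-\gamma}$ with $\varepsilon^{-eN}\le m$ |
| The same, by $(\min,+)$-circuits on acyclic networks | Section 3.2: $\tilde O(m\varepsilon^{-eN})$ gates | Theorem 5: $\Omega(m\varepsilon^{-eN})$ gates, for small $\varepsilon$ with $\varepsilon^{-eN}\le\sqrt m$ |

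## References

[1] Amir Abboud and Søren Dahlgaard, *Popular conjectures as a barrier for dynamic planar graph algorithms*, Proc. FOCS, 2016.

[2] Lyudmil Aleksandrov, Anil Maheshwari, and Jörg-Rüdiger Sack, *Determining approximate shortest paths on weighted polyhedral surfaces*, Journal of the ACM **52** (2005).

[3] Noga Alon, Raphael Yuster, and Uri Zwick, *Color-coding*, Journal of the ACM **42** (1995).

[4] Bertie Ancona, Monika Henzinger, Liam Roditty, Virginia Vassilevska Williams, and Nicole Wein, *Algorithms and hardness for diameter in dynamic graphs*, Proc. ICALP, 2019.

[5] Marco Blanco, Ralf Borndörfer, Nam Dũng Hoàng, Anton Kaier, Thomas Schlechte, and Swen Schlobach, *The shortest path problem with crossing costs*, ZIB Report 16-70, 2016.

[6] Marco Blanco, Ralf Borndörfer, Nam Dũng Hoàng, Anton Kaier, Pedro M. Casas, Thomas Schlechte, and Swen Schlobach, *Cost projection methods for the shortest path problem with crossing costs*, Proc. ATMOS, OASIcs **59**, 2017, 15:1–15:14.

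[7] Sergio Cabello and Miha Jejčič, *Shortest paths in intersection graphs of unit disks*, Computational Geometry **48** (2015).

[8] Mina Dalirrooyfard, Ce Jin, Virginia Vassilevska Williams, and Nicole Wein, *Approximation algorithms and hardness for n-pairs shortest paths and all-nodes shortest cycles*, Proc. FOCS, 2022.

[9] Steven Fortune, John Hopcroft, and James Wyllie, *The directed subgraph homeomorphism problem*, Theoretical Computer Science **10** (1980).

[10] Cyril Gavoille, David Peleg, Stéphane Pérennes, and Ran Raz, *Distance labeling in graphs*, Journal of Algorithms **53** (2004).

[11] Mark Jerrum and Marc Snir, *Some exact complexity results for straight-line computations over semirings*, Journal of the ACM **29** (1982).

[12] Haim Kaplan, Wolfgang Mulzer, Liam Roditty, Paul Seiferth, and Micha Sharir, *Dynamic planar Voronoi diagrams for general distance functions and their algorithmic applications*, Discrete & Computational Geometry **64** (2020).

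[13] Hung Le and Shay Solomon, *Truly optimal Euclidean spanners*, Proc. FOCS, 2019.

[14] Andrea Lincoln and Nikhil Vyas, *Algorithms and lower bounds for cycles and walks: Small space and sparse graphs*, Proc. ITCS, 2020.

[15] Richard J. Lipton and Robert E. Tarjan, *A separator theorem for planar graphs*, SIAM Journal on Applied Mathematics **36** (1979).

[16] Virginia Vassilevska Williams and R. Ryan Williams, *Subcubic equivalences between path, matrix, and triangle problems*, Journal of the ACM **65** (2018).
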